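# How Wide Is the Gap Between Strict Saddles and Convexity? An $\exp(\tilde\Theta(\sqrt d))$ Law for Rapidly Varying Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the query complexity of strict-saddle optimization on $\mathbb R^d$ when the Hessian is bounded but may change quickly. The smoothness, the accuracy and the strict-saddle parameters are held constant, so that convex objectives need $O(1)$ gradient queries. Let $\rho$ be the Lipschitz constant of the Hessian. We prove that every adaptive randomized algorithm needs $\Omega(\min\{\rho^{2-\varepsilon},2^{\sqrt{d/3}}\})$ queries, and we give an algorithm that uses $\exp(\tilde O(\sqrt{d+\log\rho}))$. The complexity therefore follows the classical rate $\rho^2$, up to $\rho^\varepsilon$, until it reaches $\exp(\tilde\Theta(\sqrt d))$. It stays there for all larger $\rho\le e^d$. With no bound on $\rho$, it is $e^{\Theta(d)}$. The lower bound recycles coordinates along a binary tree of saddles. The algorithm converts the failure of random sampling into curvature.

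## 1 Introduction

An objective has the strict-saddle property if every point has a large gradient, has a direction of negative curvature, or is nearly a minimizer [1]. Such objectives are often regarded as almost as easy as convex ones, because perturbed gradient descent minimizes them at a cost that is polylogarithmic in the dimension [2]. Simchowitz, El Alaoui and Recht [3] proved that some dependence on the dimension is unavoidable: already for PCA, $\Omega(\log d)$ gradient queries are needed.

The two sides of this comparison do not make the same assumptions. Convex methods need only a bound on the Hessian. The strict-saddle guarantees also need a bound $\rho$ on how fast the Hessian changes, and they pay a factor $\rho^2$ for it. For PCA, $\rho$ is a constant, so this cost does not show. We ask:

> If $\rho$ is allowed to grow while every other parameter stays fixed, how wide does the dimension gap between strict saddles and convexity become?

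There are two natural guesses. Since the saddles remain uniformly strict, a method that works at many scales might need only $\mathrm{poly}(d,\log\rho)$ queries. Alternatively, the rate $\rho^2$ might persist until exhaustive search, which costs $e^{O(d)}$, becomes cheaper.

Both guesses are wrong. The rate $\rho^{2}$ is essentially necessary until it reaches $e^{\Theta(\sqrt d)}$ (Theorem 2.1). Beyond that point, a new algorithm uses $\exp(O(\sqrt d\log d))$ queries for every $\rho\le e^d$ (Theorem 2.2). Equivalently, the classical rate is forced when $d\gtrsim\log^2\rho$, and it collapses to $\rho^{o(1)}$ when $d$ is slightly smaller. If $\rho$ is unrestricted, which is the assumption made on the convex side, the gap is $e^{\Theta(d)}$.

### 1.1 Proof Techniques

The lower bound builds a long sequence of saddles. In each stage, negative curvature pulls one block of coordinates toward a randomly shifted net, and reaching that net switches on the next stage. We schedule the stages along a binary tree of depth $J$, which gives about $2^J$ stages at scales no finer than roughly $2^{-J/2}$. Only $O(J)$ nets are in use at once, and each needs $O(J)$ coordinates to stay hidden from $2^J$ queries. Hence $d=O(J^2)$.

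The algorithm looks for a point at which a shifted copy of the objective is nearly convex. To do so it minimizes the difference between that function and a convex quadratic with Hessian $A$. It first draws $e^{O(\ell)}$ Gaussian samples. If none improves on the current point, then the set of better points is rare. From the heat flow of this set we build a barrier which, inside the set, lowers the potential $\operatorname{tr}A^{-1}$ by $\tilde\Omega(\ell)$. The potential starts at $O(d)$, so this can happen only $\tilde O(d/\ell)$ times along a chain of recursive calls. The two costs balance at $\ell\approx\sqrt d$.

### 1.2 Related Work

**Lower bounds for escaping saddles.** The eigenvector bounds of [3, 4] are logarithmic in $d$. The closest result to Theorem 2.1 is the chain of saddles of Arjevani et al. [5]. In our normalization it gives $\Omega(\rho^2)$ queries for zero-respecting algorithms, matching cubic regularization [6]. Chen et al. [7] prove a bound of this type for general randomized algorithms. These chains spend a fresh direction on each saddle, so the number of queries they force is at most $d$. Our argument that each query uncovers one stage follows the usual pattern for hidden chains [8].

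**Exponential and low-dimensional lower bounds.** Du et al. [9] show that plain gradient descent can take exponential time on instances that perturbed gradient descent solves quickly. Kornowski, Padmanabhan and Shamir [10] prove an exponential bound against all local algorithms, for nonsmooth objectives. Guan and So [11] show that deterministic zero-respecting algorithms cannot find Goldstein-type second-order stationary points of functions with Lipschitz gradients. Our instances are infinitely differentiable with bounded Hessians, and randomization is allowed. Hardness in fixed dimension, as in [12], comes from a small gradient tolerance. Here that tolerance is constant, and all the difficulty comes from the saddles.

**Local search and regularization.** Sampling before descending is due to Aldous [13], whose algorithm for the cube remains exponential in $d$. The idea that a rare sublevel set forces extra curvature is borrowed from the Krylov–Safonov theory of elliptic equations (see [14]), though we use no theorem from it. Both of our proofs use the quadratic regularization of Lasry and Lions [15]. We know of no earlier algorithm that is subexponential in $d$ when $\rho=e^{d}$.

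## 2 Statement of Main Results

We write $\|\cdot\|$ for the Euclidean and operator norms. Rescaling the argument and the value of $f$ makes the gradient and curvature tolerances both equal to one.

**Definition 2.1 (Objectives).** For $L\ge1$ and $1\le\rho\le\infty$, let $\mathcal F(d,L,\rho)$ consist of the $C^2$ functions $f:\mathbb R^d\to\mathbb R$ with
$$\|\nabla^2f\|\le L,\qquad f(0)-\inf f\le L,$$
whose Hessian is $\rho$-Lipschitz (no condition if $\rho=\infty$). A point $x$ is *second-order stationary* if $\|\nabla f(x)\|\le1$ and $\nabla^2f(x)\succeq-I$. We call $f$ *strict-saddle* if every such point has $f(x)\le\inf f+\frac12$.

**Definition 2.2 (Query Model).** An algorithm chooses points $x^{(1)},x^{(2)},\dots$ adaptively and with randomness, and receives $f$ and $\nabla f$ exactly at each. Let $\mathsf T(d,L,\rho)$ be the least number of queries with which some algorithm, on every strict-saddle $f\in\mathcal F(d,L,\rho)$, outputs $\hat x$ satisfying $f(\hat x)\le\inf f+1$ with probability at least $2/3$.

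**Example 2.1.** If $f$ is also convex, gradient descent succeeds within $O(L^2)$ queries, whatever $d$ and $\rho$ are. In general, the main theorem of [2], applied with gradient tolerance $1/\rho$, gives $\mathsf T=O(L^2\rho^2\log^4(2dL\rho))$.

### 2.1 Lower Bounds

**Theorem 2.1 (Main Lower Bound).** For every $\varepsilon\in(0,1)$ there are $L_0,c>0$ such that, for all $L\ge L_0$ and all sufficiently large $d$ and $\rho$,
$$\mathsf T(d,L,\rho)\ge c\min\big\{\rho^{2-\varepsilon},\,2^{\sqrt{d/3}}\big\},\qquad \mathsf T(d,L,\infty)\ge2^{\lfloor d/6\rfloor}.$$
The hard functions are $C^\infty$, and all their local minima are global. The bounds still hold if queries return derivatives of every order.

### 2.2 Upper Bounds

**Theorem 2.2 (Main Upper Bound).** Let $\rho<\infty$ and $P=\lceil C_0(Ld+\log\rho)\rceil$, where $C_0$ is a large absolute constant. There is an algorithm which, for every $f\in\mathcal F(d,L,\rho)$, finds a second-order stationary point with probability at least $2/3$ using $\exp(O(\sqrt P\log P))$ queries.

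Combining these theorems with Example 2.1 and Proposition 4.1 answers our question.

**Corollary 2.3.** Fix $\varepsilon$ and $L\ge L_0$. For large $d$ and $d\le\rho\le e^d$,
$$\min\{\log\rho,\sqrt d\}\ \lesssim\ \log\mathsf T(d,L,\rho)\ \lesssim\ \min\{\log\rho,\sqrt d\log d\},$$
whereas $\log\mathsf T(d,L,\infty)=\Theta(d)$.

**Corollary 2.4 (Critical Dimension).** Fix $\varepsilon$ and $L\ge L_0$, and let $\rho\to\infty$. If $d\ge12(\log_2\rho)^2$, then $\mathsf T=\Omega(\rho^{2-\varepsilon})$. If $d=o((\log\rho/\log\log\rho)^2)$, then $\mathsf T\le\rho^{o(1)}$.

## 3 Reduction to a Sequence of Hidden Nets

Fix $\beta\in(\sqrt2,2]$ and integers $J\ge1$ and $0\le m\le J$. Put
$$H=\frac6{1-2\beta^{-2}}\ge12,\qquad K=200H,\qquad\delta=\beta^{-J}.$$

**Definition 3.1 (Schedule).** Consider the tree of binary strings of length at most $J$ with at most $m$ ones. Number its nodes $1,\dots,N$ in post-order: first the $0$-subtree, then the $1$-subtree, then the node itself. A node $u$ at depth $k$ has *scale* $s_u=\beta^{-k}$. The *stack* $S_t$ consists of $t$ and the left siblings of $t$ and of its ancestors. Set $S_0=\emptyset$ and $\Sigma_t=\sum_{u\in S_t}s_u^2$.

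One obtains $S_t$ from $S_{t-1}$ by removing the children of $t$ and adding $t$. We have $|S_t|\le m+1$, $\Sigma_N=1$, and
$$s_{t+1}\le2s_t,\qquad H(\Sigma_t-\Sigma_{t-1})\ge6s_t^2,\qquad S_v=S_t\cap[1,v]\ \text{ for }v\in S_t.\tag{1}$$

Let $n=\lceil3\log_2N\rceil$ and $d=(m+2)n$, and split $\mathbb R^d$ into $m+2$ blocks of size $n$. Give each node $t$, in order, a block $b_t$ used by no member of $S_{t-1}$. The members of $S_{t-1}\cup\{t\}$ then have distinct blocks.

Let $\Lambda\subset\mathbb R^n$ be the lift of a maximal $1$-separated subset of $\mathbb R^n/4\mathbb Z^n$. Draw independent shifts $U_1,\dots,U_N$ uniformly from $[0,4)^n$, and define
$$\Lambda_u=s_u(\Lambda+U_u),\qquad r_u(x)=\operatorname{dist}(x_{b_u},\Lambda_u)/s_u\in[0,1].$$
The open balls of radius $\frac12$ around the points of $\Lambda$ are disjoint. So for each fixed $x$,
$$\mathbb P[r_u(x)<1/4]\le2^{-n}.\tag{2}$$

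Finally, let $\psi(r)=Kr^2-\frac{4K}{K+1}$ for $r\le\frac2{K+1}$, and $\psi(r)=-(2-r)_+^2$ otherwise. Then $-4\le\psi\le0$ and $0\le\psi'\le4$, and $v\mapsto\psi(\|v\|)$ has a $2K$-Lipschitz gradient.

**Definition 3.2 (Landscape).** Define
$$\chi_t=\sum_{u\in S_t}s_u^2(Kr_u^2-H),\qquad w_t=\chi_{t-1}+s_t^2\psi(r_t)\quad(t\le N),\qquad w_{N+1}=\chi_N.$$
Let $g_t=\min_{t'\le t}w_{t'}$ and $g=g_{N+1}$.

We call the summands of $\chi_t$ *locks*, and we call $s_t^2\psi(r_t)$ a *drain*. A lock holds its block near a net. A drain has curvature $-2$ in the direction of its net, except very close to the net. The next lemma shows that this exceptional region belongs to a later stage, and that later stages are invisible away from their nets.

**Lemma 3.1.** Let $t\le N$.

1. If $r_t(x)\le K^{-1/2}$, then $w_{t+1}(x)<w_t(x)$.
2. If $r_u(x)\ge1/8$ for all $u\ge t$, then $g(x)=g_t(x)$.
3. $g_N\ge2-H$ everywhere.

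*Proof.* For part 1, (1) gives $w_{t+1}\le\chi_t\le\chi_{t-1}-5s_t^2$, while $w_t\ge\chi_{t-1}-4s_t^2$.

For part 2, let $t'>t$. By (1), $S_{t'-1}\cap[1,t-1]=S_v$ for some $0\le v<t$. Every other lock of $w_{t'}$ is at least $(K/64-H)s_u^2\ge16s_u^2$, and one of these locks has $u=t'-1$. The drain of $w_{t'}$, if present, is at least $-16s_{t'-1}^2$. Thus $w_{t'}\ge\chi_v\ge w_{v+1}\ge g_t$.

For part 3, (1) gives $w_t\ge-H\Sigma_t+2s_t^2$. This equals $2-H$ for $t=N$ and is at least $6-H$ for $t<N$. ∎

### 3.1 Smoothing the Landscape

Put $\theta=1/(100K)$ and $\tau=\theta\delta/(400K^2d^2)$. Let $p$ be the probability density on $(-1,1)$ proportional to $e^{-1/(1-v^2)}$, and let $\varphi(v)=\tau^{-d}\prod_ip(v_i/\tau)$. For a function $\gamma$ such that $\gamma-K\|\cdot\|^2$ is concave, define
$$(\mathcal S\gamma)(x)=\max_y\big\{(\gamma*\varphi)(y)-2K\|y-x\|^2\big\}.\tag{3}$$
The maximand is $2K$-strongly concave. Each $w_t$ and $\chi_t$ is a minimum of functions with $2K$-Lipschitz gradients, so $\mathcal S$ applies to any minimum of them. Our hard instance is $f=\mathcal Sg$.

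**Proposition 3.2.** For every value of the shifts, $f$ is a $C^\infty$ strict-saddle function in $\mathcal F(d,4K,C_\beta J^9\beta^J)$, where $C_\beta$ depends only on $\beta$. Moreover $\min f<1-H$, and every local minimum is global.

The proof is in Appendix A.

### 3.2 Each Query Uncovers One Net

**Theorem 3.3 (Detailed Form of Theorem 2.1).** Any algorithm that makes fewer than $N$ queries to the random function $f$ outputs a point with $f(\hat x)\le\min f+1$ with probability at most $1/N$.

*Proof.* Fix the random seed. We may assume there are $N-1$ queries and regard the output as $x^{(N)}$. Consider a simulated run in which the $t$-th query is answered using $f_t=\mathcal Sg_t$. In this run, $x^{(t)}$ depends only on $U_1,\dots,U_{t-1}$.

Let $\tilde g_t=\min\{g_{t-1},\chi_{t-1}\}$, with $g_0=+\infty$. Let $y_t$ and $\tilde y_t$ be the maximizers in (3) at $x^{(t)}$ for $g_t$ and $\tilde g_t$. Then $y_t$ depends only on $U_1,\dots,U_t$, and $\tilde y_t$ only on $U_1,\dots,U_{t-1}$. Since $0\le\tilde g_t-g_t\le4s_t^2$, strong concavity gives $2K\|y_t-\tilde y_t\|^2\le4s_t^2$. Hence $\|y_t-\tilde y_t\|\le s_t/16$.

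By (2), with probability at least $1-N^22^{-n}\ge1-1/N$,
$$r_t(\tilde y_t)\ge\tfrac14\ \text{ for all }t,\qquad r_u(y_t)\ge\tfrac14\ \text{ for all }u>t.$$
On this event, $r_u\ge1/8$ for all $u\ge t$ on the ball of radius $\delta/20$ about $y_t$. There $g=g_t$ by Lemma 3.1, so $g*\varphi=g_t*\varphi$ near $y_t$.

The maximizer in (3) is the unique critical point of the maximand, and it varies continuously with $x$. Therefore $f=f_t$ near $x^{(t)}$. By induction the real and simulated runs agree, and
$$f(\hat x)=f_N(x^{(N)})\ge\inf g_N\ge2-H>\min f+1.\qquad∎$$

*Proof of Theorem 2.1.* Choose $\beta$ with $\beta^{2-\varepsilon}<2$, and let $L_0=4K$. The construction extends to higher dimensions by adding coordinates on which $f$ does not depend.

For the first bound take $m=J$. Then $N=2^{J+1}-1$, and the construction uses at most $3(J+2)^2$ coordinates. Let $J$ be the largest integer with $3(J+2)^2\le d$ and $C_\beta J^9\beta^J\le\rho$. By maximality, $2^J\ge c\,2^{\sqrt{d/3}}$ or $2^J\ge c\rho^{2-\varepsilon}$.

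For the second bound take $m=0$ and $N=J+1=2^{\lfloor d/6\rfloor}$. ∎

## 4 A First Attempt: an Upper Bound of $e^{O(d)}$

Negative curvature at every point of a ball forces a large decrease somewhere on its boundary, however quickly the Hessian changes. Exhaustive search can find this decrease.

**Proposition 4.1.** $\mathsf T(d,L,\infty)=O(L^3(17L)^d)$.

*Proof.* Start at $0$. If $\|\nabla f(x)\|>\frac12$, a gradient step lowers $f$ by $1/(8L)$. Otherwise let $r=1/(2L)$, so that $\|\nabla f\|\le1$ on the ball $B(x,r)$. If this ball contains a second-order stationary point, then $f(x)\le\inf f+1$.

If it contains none, then $f+\frac12\|\cdot-x\|^2$ has no local minimum inside the ball. So some boundary point $x'$ has $f(x')\le f(x)-r^2/2$. An $r^2/4$-net of the ball, of size at most $(17L)^d$, then contains a point that lowers $f$ by $1/(16L^2)$.

The algorithm queries this net and moves to such a point, stopping if there is none. It moves at most $16L^3$ times. ∎

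By Theorem 2.1, the exponential cost is necessary when $\rho=\infty$. For finite $\rho$ we will replace the net by a much smaller random sample, and make use of the cases in which the sample fails.

## 5 A Sharper Upper Bound

The notation here is independent of Section 3. Let $P$ be as in Theorem 2.2, and set $\ell=\lceil\sqrt P\log P\rceil$. Throughout, $\xi$ is a standard Gaussian vector, and we use freely that $P$ is large.

**Definition 5.1 (Barrier).** For a measurable set $E\subset\mathbb R^d$ and $s>0$, let
$$\pi_s(z)=\mathbb P[z+\sqrt s\,\xi\in E],\qquad v_s=\log(1+e^\ell\pi_s),\qquad\tilde v_s(z)=\min_y\Big\{v_s(y)+\frac{\|y-z\|^2}s\Big\}.$$
For $b\ge2a>0$, the *barrier* of $E$ on $[a,b]$ is
$$\omega=c\int_a^b\tilde v_s\,ds,\qquad c=\frac1{16\log(b/a)}.$$

**Lemma 5.1.** The barrier is smooth and nonnegative. For all $y,z,s$,
$$\pi_s(z)^2\le\pi_s(y)\,e^{\|y-z\|^2/s},\qquad\ell+2\log\pi_s(z)\le\tilde v_s(z)\le e^\ell\pi_s(z).\tag{4}$$
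Moreover $\|\nabla^3\omega\|=O(\ell^{3/2}a^{-1/2})$, and $\Omega=\nabla^2\omega(z)$ satisfies
$$\|\Omega\|\le\tfrac18,\qquad\operatorname{tr}\Omega+4\|\Omega\|_F^2\le2c\,\big(\tilde v_b(z)-\tilde v_a(z)\big).\tag{5}$$

The proof is in Appendix B. If $E$ is dense around $z$ at scale $a$ but rare at scale $b$, the right side of (5) is about $-2c\ell$. This is the gain that drives the algorithm.

Let $h=(f+\frac14\|\cdot\|^2)/(2L)$, so that $\|\nabla^2h\|\le1$. For a quadratic $Q$ with Hessian $A\succ0$, define the *potential* $\Theta(Q)=\operatorname{tr}A^{-1}$. Given $Q$ with $\Theta(Q)\le P$, a point $x_0$ and a *target* $D>0$, the subroutine $\mathsf{Descend}(Q,x_0,D)$ must do one of two things. It may halt the whole algorithm at a point where $\nabla^2f\succeq-I$. Otherwise it must return $x$ with
$$(h-Q)(x)\le(h-Q)(x_0)-D,\qquad\|x-x_0\|\le P^6\sqrt D.\tag{6}$$
Note that $A\succeq I/P$. The subroutine has three parts.

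**Base cases.** If $\|A\|>2$, then $h-Q$ has second derivative at most $-1$ along the top eigenvector of $A$. A step of length $\sqrt{2D}$ along it, with the better sign, gives (6).

If $D\le D_*:=1/(32P\rho^2)$, estimate $\nabla^2f(x_0)$ to within $1/8$ by differences of $d+1$ gradients. If this certifies $\nabla^2f(x_0)\succeq-I$, halt. Otherwise it yields a unit vector $e$ with $e^\top\nabla^2f(x_0)e\le-3/4$. Within distance $1/(4\rho)$ of $x_0$, the second derivative of $h-Q$ along $e$ is then at most $-1/P$. A step of length $\sqrt{2PD}$ along $\pm e$ gives (6).

In all other cases put
$$\nu=P^{-5},\qquad G=h-Q+\tfrac\nu2\|\cdot-x_0\|^2,\qquad D_i=2^{i-\ell}D,\qquad a_i=P^{-6}D_i,\qquad b_i=P^6D_i.$$

**Sampling.** Start from $x=x_0$. For each $s=a_0(1+1/d)^j$ in $[a_0,2b_{\ell+1}]$, query $\lceil e^{5\ell}\rceil$ independent points $x+A^{-1}\sqrt s\,\xi$. If one of them lowers $G$ by at least $D_0/2$, move there. Then return if $h-Q$ has fallen by $D$ in total, and otherwise sample again. If no sample succeeds, call the current point $x_1$ and go on.

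**Barrier descent.** Let $\omega_i$ be the barrier on $[a_i,b_i]$ of
$$E=\{z:G(x_1+A^{-1}z)\le G(x_1)-D_0/2\}.$$
For $0\le i\le\ell+1$, put $\mu_i=(\ell+1-i)\nu$ and
$$W_i(x)=\omega_i(A(x-x_1)),\qquad\Phi_i=G-G(x_1)+\tfrac{\mu_i}2\|\cdot-x_1\|^2+W_i.$$
Starting at $x_1$, run stages $i=0,\dots,\ell$, where stage $i$ descends on $\Phi_i$. It ends after $4P^{32}$ steps, or as soon as $\|x-x_1\|\ge R_i:=2\sqrt{D_i/\nu}$. After stage $\ell$, return the current point.

To take a step from $x$ in stage $i$, let $D'=P^{-32}D_i$. Compute a vector $\hat p$ and a symmetric matrix $\hat H$ with
$$\|\hat p-\nabla W_i(x)\|\le\tfrac12P^{-6}\sqrt{D'},\qquad\|\hat H-\nabla^2W_i(x)\|\le\nu.\tag{7}$$
Then move to $\mathsf{Descend}(Q',x,D')$, where, writing $w=x'-x$,
$$Q'(x')=Q(x')-\tfrac\nu2\|x'-x_0\|^2-\tfrac{\mu_i}2\|x'-x_1\|^2-\langle\hat p,w\rangle-\tfrac12w^\top(\hat H+2\nu I)w.$$

**Proposition 5.2.** Consider a call with $\Theta(Q)\le P-1$, and suppose that each recursive call that returns satisfies (6). Except with probability $e^{-\ell^2+O(\ell)}$, the following hold.

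1. If the call returns, it satisfies (6).
2. It makes $e^{O(\ell)}$ queries of its own and $P^{O(1)}$ recursive calls. These calls start within distance $P^6\sqrt D$ of $x_0$.
3. Every $Q'$ has positive definite Hessian. Calls from stage $0$ have $D'\le2^{-\ell}D$ and $\Theta(Q')\le\Theta(Q)+1$. Calls from later stages have $D'\le D/4$ and $\Theta(Q')\le\Theta(Q)-\sqrt P/200$.

The proof is in Appendix C. Part 3 says that each recursive call either has a much smaller target or has a much smaller potential.

*Proof of Theorem 2.2.* Let $Q_0=\|\cdot\|^2/(8L)$, so that $h-Q_0=f/(2L)$ and $\Theta(Q_0)=4Ld$. Start at $x=0$. If $\|\nabla f(x)\|>\frac12$, take a gradient step. Otherwise call $\mathsf{Descend}(Q_0,x,D)$ with $D=(4LP^6)^{-2}$. Each completed iteration lowers $f$ by $P^{-O(1)}$, so the algorithm halts within $P^{O(1)}$ iterations.

Targets shrink by a factor of at least four at each level of recursion. The halting point is therefore within $2P^6\sqrt D=1/(2L)$ of the last outer iterate. Its gradient has norm at most one, so it is second-order stationary.

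Now consider a chain of nested calls. Since $\log_2(1/D_*)\le P$, at most $P/\ell+1\le\sqrt P$ of them come from a stage $0$. The potential thus never exceeds $4Ld+\sqrt P\le P-1$, as Proposition 5.2 requires. Since the potential is positive, at most $200\sqrt P$ calls in the chain come from later stages.

The recursion has depth $O(\sqrt P)$ and branching $P^{O(1)}$. So there are $e^{O(\ell)}$ calls and $e^{O(\ell)}$ queries in total. We abort if this budget is exceeded. By a union bound, the failure probability is below $1/3$. ∎

## 6 Conclusion

The dimension gap between strict saddles and convexity is logarithmic for PCA. It becomes $\exp(\tilde\Theta(\sqrt d))$ for $e^{\sqrt d}\le\rho\le e^d$, and $e^{\Theta(d)}$ when the Hessian is only assumed continuous.

Our bounds leave two questions open. The first is the factor $\log d$ between the exponents in Corollary 2.3. The second is how the exponent climbs from $\sqrt d$ to $d$. Our $e^{\Omega(d)}$ instances have doubly exponential $\rho$, whereas our algorithm stops beating exhaustive search near $\rho=e^{d^2}$. We do not know whether the term $\log\rho$ in Theorem 2.2 can be replaced by a power of $\log\log\rho$.

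## Appendix A: Proof of Proposition 3.2

Averaging Hessians with different negative directions could destroy the negative curvature. We first show that wherever the formula for $g$ changes, its gradient jumps. These jumps supply negative curvature of their own.

### A.1 Distinct Pieces Have Separated Gradients

A *piece* $\alpha$ consists of an index $t\le N+1$ and a point $q_u\in\Lambda_u$ for each node $u$ appearing in $w_t$. Let $w_\alpha$ be $w_t$ with each $r_u$ replaced by $\|x_{b_u}-q_u\|/s_u$. Then $g=\min_\alpha w_\alpha$, and each $\nabla w_\alpha$ is $2K$-Lipschitz.

Call $\alpha$ *active* at $x$ if $w_\alpha(x)=g(x)$. An active piece uses nearest net points, so only finitely many pieces are active on any bounded set. If it has a drain, then $r_t(x)>K^{-1/2}$ by Lemma 3.1. Also, $g$ is $3K$-Lipschitz, because $\Sigma_t\le1$.

**Lemma A.1.** Let $\alpha,\alpha'$ be active at $x,x'$ respectively. If $\|x-x'\|\le\theta\delta$ and $\|\nabla w_\alpha(x)-\nabla w_{\alpha'}(x')\|\le\theta\delta$, then $\alpha=\alpha'$.

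*Proof.* By the intermediate value theorem, $w_\alpha(y)=w_{\alpha'}(y)$ at some $y$ on the segment $[x,x']$. At $y$ the gradients differ by at most $(1+2K)\theta\delta\le\delta/40$. All normalized distances in the two pieces are at most $1.01$ at $y$, and those in drains exceed $2/(K+1)$.

Let $t\le t'$ be the indices of the pieces. For a lock $u$ present in both, $2K\|q_u-q_u'\|\le\delta/40$. Since $\Lambda_u$ is $s_u$-separated, $q_u=q'_u$.

Suppose $t=t'$. If there is a drain, put $v=y_{b_t}-q_t$. The gradient of the drain is $\zeta=2(2s_t-\|v\|)v/\|v\|$, so $\|\zeta\|\ge s_t$ and
$$v=2s_t\,\zeta/\|\zeta\|-\zeta/2.$$
This is a $3$-Lipschitz function of $\zeta$ on $\{\|\zeta\|\ge s_t\}$. Thus $\|q_t-q_t'\|<s_t$, and $\alpha=\alpha'$.

Suppose instead that $t<t'$, and let $V=\sum_{u=t}^{t'-1}s_u^2\ge\delta^2$. Delete the common locks to obtain functions $w,w'$. The remaining locks of $w$ belong to children of nodes in $[t,t'-1]$, so $\|\nabla w(y)\|\le3K\sqrt V$. Define
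$$\mathcal I(w)=w(y)-\frac{\|\nabla w(y)\|^2}{4K}.$$
The values of $w,w'$ agree at $y$, so
$$|\mathcal I(w)-\mathcal I(w')|\le\frac{\delta}{40}\cdot\frac{7K\sqrt V}{4K}<V.$$
On the other hand, $\mathcal I$ is additive over blocks. A lock contributes exactly $-Hs_u^2$, and a drain contributes a number in $[-5s_u^2,0]$. By (1),
$$\mathcal I(w)-\mathcal I(w')\ge H(\Sigma_{t'-1}-\Sigma_{t-1})-5s_t^2\ge V.$$
This is a contradiction. ∎

At a point where $g$ is differentiable, all active pieces have the same gradient, so there is only one. Hence the open sets $O_\alpha$ on which $\alpha$ is the only active piece cover almost all of $\mathbb R^d$.

### A.2 The Strict-Saddle Property

Let $\bar g=g*\varphi$, and let $F=2K\|\cdot\|^2-g$, which is convex. Put
$$M=\nabla^2(F*\varphi)=4KI-\nabla^2\bar g\succeq2KI.$$
By the implicit function theorem, the maximizer $y=y(x)$ in (3) is smooth and $2$-Lipschitz, and
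$$\nabla f(x)=\nabla\bar g(y)=4K(y-x),\qquad\nabla^2f(x)=16K^2M(y)^{-1}-4KI.\tag{8}$$
So $f$ is $C^\infty$ with $\|\nabla^2f\|\le4K$. If $\lambda_{\min}(\nabla^2\bar g(y))\le-3/2$, then (8) gives $\lambda_{\min}(\nabla^2f(x))<-1$. Also $-H\le g\le0$, so $f(0)-\inf f\le H\le4K$.

*The minima.* By Lemma 3.1, $g\ge\min\{2,Kr_N^2\}-H$, with equality where $Kr_N^2<2$. If $Kr_N(y)^2\le1$, it follows that
$$\bar g(y)=Kr_N(y)^2-H+\eta$$
for a constant $\eta\le Kd\tau^2<\frac12$. Everywhere else $\bar g\ge\frac12-H$. Since $f\ge\bar g$, with equality at critical points of $\bar g$, we get $\min f=\eta-H$.

*Other points.* Fix $x$ and $y=y(x)$. Let $X,X'$ be independent with density $\varphi(\cdot-y)$. They lie in a cube of diameter at most $\theta\delta$. Call $\alpha$ *dominant* if $\mathbb P[X\in O_\alpha]\ge1-\frac1{20K}$.

*Case 1: no piece is dominant.* Then $X$ and $X'$ lie in different sets $O_\alpha$ with probability at least $\frac1{20K}$. By Lemma A.1,
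$$\mathbb E\|\nabla F(X)-\nabla F(X')\|\ge\frac{\theta\delta}{20K}-8K\tau\sqrt d\ge12K\tau d^2.$$
For an upper bound, consider one coordinate $Y$, with density $p_\tau$ and distribution function $\Pi$. Symmetry and unimodality give $\Pi(1-\Pi)\le\tau p_\tau$. For smooth vector-valued $u$ and an independent copy $Y'$,
$$\mathbb E\|u(Y)-u(Y')\|\le\int2\Pi(1-\Pi)\|u'\|\le2\tau\,\mathbb E\|u'(Y)\|.$$
Apply this to $\nabla F$ one coordinate at a time. Convexity gives $\|\partial_i\nabla F\|\le\operatorname{tr}\nabla^2F$, so
$$\mathbb E\|\nabla F(X)-\nabla F(X')\|\le2\tau d\operatorname{tr}M(y).$$
This holds first for smooth convex $F$, and then for our $F$ by mollification. Hence $\operatorname{tr}M(y)\ge6Kd$, and $\lambda_{\min}(\nabla^2\bar g(y))\le-2K$.

*Case 2: a piece $\alpha$ with index $t\le N$ is dominant.* Let $e$ be the radial direction of its drain at a point of $O_\alpha$ in the cube. Across the cube, the radial direction turns by an angle whose sine is at most $\theta\sqrt K$. So on the cube,
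$$e^\top\nabla^2w_\alpha\,e\le-2+(2K+2)\theta^2K\le-1.9.$$
The matrix-valued measure $2KI-\nabla^2g$ is positive semidefinite. Restricting it to $O_\alpha$ gives
$$2K-e^\top\nabla^2\bar g(y)\,e\ge(2K+1.9)\Big(1-\frac1{20K}\Big)\ge2K+\frac32.$$

*Case 3: a piece $\alpha$ with index $N+1$ is dominant.* By the first two cases, this holds whenever $x$ is second-order stationary. For $x'\in O_\alpha$ in the cube,
$$\|\nabla\bar g(y)-\nabla w_\alpha(x')\|\le2K\theta+\frac{6K}{20K}\le\frac12.$$
If $\|\nabla f(x)\|\le1$, this gives $2Kr_N(x')\le3/2$, and hence $r_N(y)\le1/K$. Thus $f(x)\le\bar g(y)\le\min f+1/K$, and $f$ is strict-saddle. At a local minimum we also have $\nabla\bar g(y)=0$, which forces $r_N(y)=0$ and $f(x)=\min f$.

### A.3 The Lipschitz Constant of the Hessian

Let $k=\log(11d2^d/\tau)$. We have $p\le1$. Splitting according to whether $1/(1-v^2)\le k$ gives $|p'|\le2k^2(p+3e^{-k})$. Hence, on the support of $\varphi$,
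$$\|\nabla\varphi\|\le\frac{2k^2\sqrt d}\tau\big(\varphi+3e^{-k}\tau^{-d}\big).$$
Since $g$ is $3K$-Lipschitz, the divergence theorem bounds the trace of the positive semidefinite measure $\nabla^2F$ on an open cube of side $2\tau$ by $7Kd(2\tau)^d/\tau$. For any unit vector $e$, it follows that
$$\pm\partial_eM\preceq\frac{2k^2\sqrt d}\tau\,(M+2KI)\preceq\frac{4k^2\sqrt d}\tau\,M.$$
Thus $\|\partial_eM^{-1}\|\le2k^2\sqrt d/(K\tau)$. By (8), $\nabla^2f$ is Lipschitz with constant $64Kk^2\sqrt d/\tau$. Since $d=O(J^2)$ and $k=O_\beta(J^2)$, this is at most $C_\beta J^9\beta^J$. ∎

## Appendix B: Proof of Lemma 5.1

The likelihood ratio of $\mathcal N(z,sI)$ with respect to $\mathcal N(y,sI)$ has second moment $e^{\|y-z\|^2/s}$. Cauchy–Schwarz then gives the first inequality in (4). Combining it with $v_s\ge\ell+\log\pi_s$ gives the lower bound on $\tilde v_s$. Finally, $0\le\tilde v_s\le v_s\le e^\ell\pi_s$.

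The function $e^{v_s}$ solves the heat equation, so
$$\partial_sv_s=\tfrac12\Delta v_s+\tfrac12\|\nabla v_s\|^2.$$
Tilt the law of $\xi$ by the weight $1+e^\ell\mathbf 1_E(y+\sqrt s\,\xi)$. Under the tilted law,
$$\nabla^2v_s(y)=(\operatorname{Cov}\xi-I)/s\succeq-I/s,$$
and $s^{3/2}\nabla^3v_s(y)$ is the third central moment of $\xi$. The tilted law has density at most $1+e^\ell$ with respect to the Gaussian. Its one-dimensional marginals therefore have $j$-th absolute moments $O(\ell^{j/2})$ for $j\le3$. Thus $\|\nabla^2v_s\|=O(\ell/s)$ and $\|\nabla^3v_s\|=O((\ell/s)^{3/2})$.

The objective defining $\tilde v_s(z)$ is $(1/s)$-strongly convex. Its minimizer $y$ is smooth in $(z,s)$ and satisfies $\nabla v_s(y)=2(z-y)/s$. With $B=\nabla^2v_s(y)$,
$$\nabla\tilde v_s(z)=\nabla v_s(y),\qquad\tilde B_s:=\nabla^2\tilde v_s(z)=B\big(I+\tfrac s2B\big)^{-1}.\tag{9}$$
Since $I+\frac s2B\succeq\frac12I$, we have $\|\nabla^3\tilde v_s\|\le8\sup\|\nabla^3v_s\|$. Integrating over $s$ gives the bound on $\nabla^3\omega$.

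An eigenvalue $\lambda\ge-1/s$ of $B$ becomes $\tilde\lambda=\lambda/(1+s\lambda/2)$ in $\tilde B_s$. It satisfies
$$|\tilde\lambda|\le\frac2s,\qquad\lambda-\tilde\lambda=\frac s2\,\tilde\lambda^2\Big(1+\frac{s\lambda}2\Big)\ge\frac s4\,\tilde\lambda^2.$$
The first bound gives $\|\Omega\|\le2c\log(b/a)=1/8$. The second, together with the envelope theorem, gives
$$\partial_s\tilde v_s(z)=\partial_sv_s(y)-\frac{\|y-z\|^2}{s^2}=\tfrac12\operatorname{tr}B+\tfrac14\|\nabla v_s(y)\|^2\ge\tfrac12\operatorname{tr}\tilde B_s+\tfrac s8\|\tilde B_s\|_F^2.$$
Multiply by $2c$ and integrate:
$$\operatorname{tr}\Omega+\frac c4\int_a^bs\|\tilde B_s\|_F^2\,ds\le2c\,(\tilde v_b(z)-\tilde v_a(z)).$$
By Cauchy–Schwarz,
$$4\|\Omega\|_F^2\le4c^2\log(b/a)\int_a^bs\|\tilde B_s\|_F^2\,ds=\frac c4\int_a^bs\|\tilde B_s\|_F^2\,ds.$$
This proves (5). ∎

## Appendix C: Proof of Proposition 5.2

The base cases were verified in Section 5, so assume $I/P\preceq A\preceq2I$. Every barrier used has $c=1/(192\log P)$.

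### C.1 Sampling

Except with probability $e^{-\ell^2+O(\ell)}$, every sampled $\xi$ has norm at most $P$. The value of $G$ never increases. So, as long as the call has not returned, $G(x)>G(x_0)-D$ and $\|x-x_0\|\le\sqrt{2D/\nu}$. There are therefore at most $2^{\ell+1}$ moves, each of length at most $2P^5\sqrt D$. A return from this phase satisfies (6).

An event of probability above $e^{-4\ell}/2$ is missed by $e^{5\ell}$ samples with probability at most $\exp(-e^\ell/2)$. When the phase ends at $x_1$, we may thus assume that $\pi_s(0)\le e^{-4\ell}/2$ at every grid value of $s$. For $s\le s'\le(1+1/d)s$, comparing Gaussian densities gives $\pi_s(0)\le2\pi_{s'}(0)$. Hence
$$\pi_s(0)\le e^{-4\ell}\qquad\text{for all }s\in[a_0,b_{\ell+1}].\tag{10}$$

### C.2 Progress of the Stages

A step $w$ in stage $i$ has length at most $P^6\sqrt{D'}=P^{-10}\sqrt{D_i}$. Lemma 5.1 gives $\|\nabla^3W_i\|\le P^5/\sqrt{D_i}$, so $\nabla^2W_i$ changes by at most $\nu$ along the step. By (7),
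$$W_i(x+w)\le W_i(x)+\langle\hat p,w\rangle+\tfrac12w^\top(\hat H+2\nu I)w+D'/2.$$
The recursive call lowers $h-Q'$ by $D'$, so it lowers $\Phi_i$ by at least $D'/2$.

Throughout stage $i$, including its last point, $\|x-x_1\|<R_{i+1}$. So $z=A(x-x_1)$ satisfies $\|z\|^2\le32P^5D_i\le b_i$. By (4) and (10),
$$\tilde v_s(z)\le2e^{-\ell}\qquad\text{for }s\in[b_i,b_{i+1}].\tag{11}$$
At the end of stage $i$ this gives
$$\Phi_{i+1}(x)\le\Phi_i(x)-\tfrac\nu2\|x-x_1\|^2+D_i/2.$$
Either the stage has lowered $\Phi_i$ by $2D_i$, or $\frac\nu2\|x-x_1\|^2\ge2D_i$. Also $\Phi_0(x_1)=\omega_0(0)\le D_0/2$, by (4) and (10). By induction,
$$\Phi_{i+1}(x)\le-D_i\qquad\text{at the end of stage }i.\tag{12}$$

Taking $i=\ell$ gives $(h-Q)(x)\le G(x)\le G(x_1)-D\le(h-Q)(x_0)-D$. All iterates lie within $\sqrt{2D/\nu}+R_{\ell+1}\le P^6\sqrt D$ of $x_0$. This proves part 1 and the distance claim in part 2.

### C.3 The Potential

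Let $\Omega=\nabla^2\omega_i(z)$. By (7), the Hessian of $Q'$ satisfies
$$A'\succeq A-A\Omega A-P^{-4}I.$$
The matrix $Z=A^{1/2}\Omega A^{1/2}$ has norm at most $1/4$. Hence $A-A\Omega A\succeq\frac34A$ and $(I-Z)^{-1}\preceq I+Z+2Z^2$. It follows that
$$A'\succeq(1-2P^{-3})(A-A\Omega A)\succ0,\qquad(A-A\Omega A)^{-1}\preceq A^{-1}+\Omega+2\Omega A\Omega.$$
Taking traces and using (5) and (11),
$$\Theta(Q')\le\Theta(Q)+\operatorname{tr}\Omega+4\|\Omega\|_F^2+\tfrac12\le\Theta(Q)+1-2c\,\tilde v_{a_i}(z).\tag{13}$$
This proves part 3 for stage $0$.

Now let $i\ge1$. By (12), throughout the stage,
$$G(x)-G(x_1)\le\Phi_i(x)\le-D_i/2.$$
Put $w=A^{-1}\sqrt{a_i}\,\xi$, so that $\mathbb E\|w\|^2\le P^{-3}D_i$. By symmetry and Markov's inequality, with probability at least $1/4$ we have both $\langle\nabla G(x),w\rangle\le0$ and $\|w\|^2\le D_i/2$. Since $\nabla^2G\preceq I$, these imply
$$G(x+w)\le G(x_1)-D_i/4\le G(x_1)-D_0/2.$$
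Thus $\pi_{a_i}(z)\ge1/4$, and (4) gives $\tilde v_{a_i}(z)\ge\ell-3$. Since $2c\ell\ge\sqrt P/96$, inequality (13) completes part 3.

### C.4 Estimating the Barrier

It remains to obtain (7) with $e^{O(\ell)}$ queries. Rescale so that $D_i=1$. Then $s\in[P^{-6},P^6]$, and the required accuracy is $P^{-O(1)}$.

One query tests membership in $E$. The quantities $\pi_s(y)$, $\sqrt s\,\nabla\pi_s(y)$ and $s\nabla^2\pi_s(y)$ are the expectations of $\mathbf 1_E(y+\sqrt s\,\xi)$ multiplied by $1$, $\xi$ and $\xi\xi^\top-I$, respectively. So $e^{O(\ell)}$ samples estimate $\nabla v_s(y)$ and $\nabla^2v_s(y)$ at any given point to within $e^{-\ell}$, with failure probability at most $e^{-\ell^2}$.

The objective defining $\tilde v_s(z)$ has condition number $O(\ell)$, and its minimizer is within $\sqrt{s(\ell+1)}$ of $z$. Gradient descent, with fresh estimates at each step, locates the minimizer to within $P^{O(1)}e^{-\ell}$ in $P^{O(1)}$ steps. Formula (9) then gives $\nabla\tilde v_s(z)$ and $\nabla^2\tilde v_s(z)$ to within $P^{O(1)}e^{-\ell}$.

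These derivatives are bounded by $P^{O(1)}$. Averaging them over $\lceil e^\ell\rceil$ uniformly random values of $s\in[a_i,b_i]$, and multiplying by $c(b_i-a_i)$, estimates $\nabla\omega_i(z)$ and $\nabla^2\omega_i(z)$. By Hoeffding's inequality and the chain rule, this gives (7), except with probability $e^{-\ell^2+O(\ell)}$. The call takes at most $4(\ell+1)P^{32}$ steps, which completes part 2. ∎
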